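# PROTECTING PRIVACY IN MEDIAN REGRESSION: A CORRECTION AND A ONE-DIMENSIONAL PROOF FOR DP-SMOOTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Signals recorded from people are both sensitive and prone to outliers, which makes private median regression attractive. The most accurate of the three algorithms that Chen, Cao, Tang and Miao propose for this task is DP-Smooth, and their main theorem asserts that it satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP). We show that this theorem is false as stated, so it cannot be proved at full strength. We then prove that the unchanged algorithm is always $\big(\mu/\sqrt2+\sqrt{2\pi}\log(1+\kappa)\big)$-GDP, where $\kappa$ is an explicit ratio of curvature to regularization. The original conclusion follows when $\kappa\le\mu/9$. For $\mu\le1$ and a sufficiently wide label range, it fails when $\kappa\ge30\mu$. The proof reduces to one inequality on the real line and uses no Hessians, determinants or smooth approximations.

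***Index Terms*—** Differential Privacy, Median Regression, Objective Perturbation

## 1. INTRODUCTION

A model fitted to personal measurements can reveal the records behind it, and differential privacy limits this leakage. When the measurements also contain outliers, it is natural to fit a conditional median. The DP-Smooth algorithm of Chen, Cao, Tang and Miao [1] does this by adding a Gaussian linear term to a smoothed absolute-deviation objective. It is the method that paper favors, and we take its privacy guarantee to be the paper's main theorem.

**Claim** ([1, Theorem 3.2]). *If $\|\mathbf X_i\|_1\le1$ and $|Y_i|\le B$ for all $i$, and no fitted residual equals the smoothing parameter $\gamma$, then DP-Smooth is $\mu$-GDP.*

The argument in [1] shows that the noise vectors producing a given output on two neighboring datasets are within distance 4. It concludes that $\mu$-GDP holds "approximately". However, the difference of the two vectors depends on the output. The map between them is therefore not a translation, and it can compress volume by an arbitrarily large factor. We turn this into a counterexample for every sample size.

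The technique behind DP-Smooth is objective perturbation, introduced in [2] and corrected in [3]. The analysis in [3] bounds a ratio of Jacobian determinants for twice differentiable losses, and treats Huber-type losses separately. Kifer, Smith and Thakurta [4] brought in Gaussian noise and handled nonsmooth penalties by a limit argument. The work closest to ours is that of Redberg, Koskela and Wang [5]. They account for the dependence between noise and output by observing that, for linear models, the Gaussian density ratio involves only one projection of the noise. They then dominate the privacy loss by a shifted half-normal variable, at the cost of a factor of two in $\delta$. Dwork, Tankala and Zhang [6] extend this to weak regularization, and Watkins and Arora [7] treat finitely many gradient steps.

All of these correct analyses compare multivariate output densities, and their guarantees are of $(\epsilon,\delta)$ or Rényi type. We take the projection idea of [5] further. Once the noise orthogonal to a record is fixed, the *entire* effect of that record is an increasing map of the real line. A single scalar lemma then replaces the multivariate change of variables, the determinant estimate, the analysis of the privacy loss, and the special treatment of the Huber loss. It also gives GDP directly, with the sharp leading constant.

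## 2. BACKGROUND AND DEFINITIONS

A dataset consists of $n\ge1$ records $(\mathbf X_i,Y_i)\in\mathbb R^d\times\mathbb R$ with $\|\mathbf X_i\|_1\le1$ and $|Y_i|\le B$, where $d\ge1$ and $B>0$. We write $\nu$, $\varphi$ and $\Phi$ for the standard normal measure, density and distribution function on $\mathbb R$. We also write $x_+=\max(x,0)$.

**Definition 2.1.** *Datasets $\mathbf S,\mathbf S'$ of the same size are neighbors if they differ in at most one record.*

For $m\ge0$, define
$$H_m(p)=\Phi\big(\Phi^{-1}(p)+m\big),\qquad H_m(0)=0,\quad H_m(1)=1 .$$
The derivative of $H_m$ at $p=\Phi(x)$ is $e^{-mx-m^2/2}$. Thus $H_m$ is continuous, increasing and concave on $[0,1]$. Also, $H_m\circ H_m=H_{2m}$.

**Definition 2.2** (GDP [8]). *A mechanism $M$ is $m$-GDP if, for all neighbors $\mathbf S,\mathbf S'$ and all Borel sets $E$,*
$$\mathbb P(M(\mathbf S)\in E)\le H_m\big(\mathbb P(M(\mathbf S')\in E)\big).\tag{1}$$

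This is equivalent to the trade-off formulation used in [1], which says that a test of level $\alpha$ has power at most $H_m(\alpha)$. Indeed, a randomized test is a mixture of rejection regions, so Jensen's inequality extends (1) to all tests.

## 3. ALGORITHM

### 3.1. DP-Smooth

Fix $\mu,\lambda,\gamma>0$. The Huber loss is
$$\rho_\gamma(x)=\begin{cases}x^2/(2\gamma),&|x|\le\gamma,\\ |x|-\gamma/2,&|x|>\gamma.\end{cases}$$
Its derivative is nondecreasing, $(1/\gamma)$-Lipschitz, and takes values in $[-1,1]$. Let $\omega=(\beta_0,\boldsymbol\beta)$ and $a_i=(1,\mathbf X_i)$, both regarded as column vectors.

> **Algorithm 1: DP-Smooth** [1]
>
> **Input:** a dataset $\mathbf S$ and parameters $\mu,\lambda,\gamma$.
>
> Draw $b\sim N(0,\sigma^2\mathbf I_{d+1})$, where $\sigma=4/\mu$.
>
> **Return** the minimizer $M(\mathbf S)$ of
> $$\frac1n\sum_{i=1}^n\rho_\gamma(a_i^{\mathrm T}\omega-Y_i)+\frac\lambda2\boldsymbol\beta^{\mathrm T}\boldsymbol\beta+\frac{\beta_0^2}{\sqrt n}+\frac{b^{\mathrm T}\omega}{n}.$$

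Put $\Lambda=\operatorname{diag}(2\sqrt n,n\lambda,\dots,n\lambda)$. By strong convexity, $M(\mathbf S)$ is the unique solution of
$$\Lambda\omega+\sum_{i=1}^n\rho_\gamma'(a_i^{\mathrm T}\omega-Y_i)\,a_i=-b.\tag{2}$$
The quantity missing from the Claim is
$$\kappa=\frac1\gamma\left(\frac1{2\sqrt n}+\frac1{n\lambda}\right).$$
It compares the curvature of one record's loss with that of the penalty. Every record satisfies
$$\|a_i\|_2\le\sqrt2,\qquad a_i^{\mathrm T}\Lambda^{-1}a_i\le\gamma\kappa.\tag{3}$$

### 3.2. Privacy of DP-Smooth

Our first theorem covers all positive parameter values and needs no condition on the residuals. Both theorems are proved in the Appendix.

**Theorem 3.1.** *DP-Smooth is $\bar\mu$-GDP, where*
$$\bar\mu=\frac{\mu}{\sqrt2}+\sqrt{2\pi}\,\log(1+\kappa).$$
*In particular, it is $\mu$-GDP if $\log(1+\kappa)\le\mu/9$, and hence if $\kappa\le\mu/9$.*

The Claim can therefore be restored without extra noise by choosing
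$$\gamma\ge\frac9\mu\left(\frac1{2\sqrt n}+\frac1{n\lambda}\right).$$
For fixed $\mu,\lambda,\gamma$, this holds for all sufficiently large $n$. The next theorem shows that a condition of this kind is necessary.

**Theorem 3.2.** *Fix $n,d,\mu,\lambda$ and $B$.*

*(i) For every finite $m$, DP-Smooth fails to be $m$-GDP once $\gamma$ is sufficiently small.*

*(ii) If $\mu\le1$, $B\ge2\gamma$ and $\kappa\ge30\mu$, then DP-Smooth is not $\mu$-GDP.*

*On the datasets that witness these failures, the residual condition of the Claim holds almost surely.*

Part (i) refutes the Claim. Part (ii) shows that, for $\mu\le1$ and $B\ge2\gamma$, the condition $\kappa\le\mu/9$ is optimal up to an absolute constant.

## 4. NUMERICAL RESULTS

Table 1 evaluates the theorems at the hyperparameters of [1], namely $\mu=1$, $\lambda=0.02$, $\gamma=0.05$ and $B=3$. For these values, $\kappa=10/\sqrt n+1000/n$. No simulation is involved. The size $n=10{,}721$ is that of the carbon nanotube dataset used in [1].

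**Table 1.** Privacy of DP-Smooth, with $\bar\mu$ rounded up

| $n$ | $\kappa$ | Certified $\bar\mu$ | Is it 1-GDP? |
|---|---|---|---|
| 35 | 30.26 | 9.34 | No |
| 1,000 | 1.316 | 2.82 | Not decided here |
| 10,721 | 0.190 | 1.15 | Not decided here |
| 22,500 | 0.111 | 0.98 | Yes |
| 1,000,000 | 0.011 | 0.74 | Yes |

## 5. CONCLUSION

The privacy of DP-Smooth depends on its smoothing and regularization as well as on its noise. The unconditional guarantee in [1] is false. A one-dimensional argument proves a corrected bound for all positive parameters, and recovers the advertised guarantee under a condition that can be checked without seeing the records. We have not determined the exact threshold for $\kappa$.

## 7. APPENDIX

### 7.1. Details of the privacy guarantee

Translating a set $A\subseteq\mathbb R$ by $\ell$ changes $\Phi^{-1}(\nu(A))$ by at most $\ell$. The following lemma allows the displacement to vary from point to point. Differentiating $\Phi^{-1}$ of a probability is a device familiar from Gaussian isoperimetry [9], and the expression $h'-xh$ that appears below is Stein's operator.

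**Lemma 7.1.** *Let $g:\mathbb R\to[-\ell,\ell]$ be nondecreasing and $\kappa$-Lipschitz. Put $\tau(s)=s+g(s)$ and $m=\ell+\sqrt{\pi/2}\,\log(1+\kappa)$. Then every Borel set $A$ satisfies*
$$\nu(\tau A)\le H_m(\nu(A))\qquad\text{and}\qquad\nu(A)\le H_m(\nu(\tau A)).$$

*Proof.* For $t\in[0,1]$, the map $\tau_t(s)=s+tg(s)$ is an increasing bi-Lipschitz bijection of $\mathbb R$. Set
$$q(t)=\nu(\tau_tA)=\int_A\varphi(s+tg(s))\,(1+tg'(s))\,ds .$$
If $A$ or its complement is null, the lemma is trivial. So assume $0<q<1$. By dominated convergence, $q$ is continuously differentiable. It suffices to prove
$$|q'|\le\big(\ell+\sqrt{\pi/2}\,k\big)\,\varphi(\Phi^{-1}(q)),\qquad k=\frac{\kappa}{1+t\kappa},\tag{4}$$
because integrating $(\Phi^{-1}\circ q)'$ then gives $|\Phi^{-1}(q(1))-\Phi^{-1}(q(0))|\le m$.

Fix $t$. Replacing $A$ by its complement changes neither side of (4), so we may assume $q=\Phi(-z)$ with $z\ge0$. Differentiating and substituting $x=\tau_t(s)$ gives
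$$q'=\int_{\tau_tA}\big(h'(x)-xh(x)\big)\varphi(x)\,dx,\qquad h=g\circ\tau_t^{-1}.\tag{5}$$
Here $|h|\le\ell$, and $h'\circ\tau_t=g'/(1+tg')\in[0,k]$ almost everywhere.

For $f=\pm h$ we have $xf(x)\le\ell z+(|x|-z)_+(\operatorname{sgn}(x)f(x))_+$. Integrating the first term over $\tau_tA$ and the second over all of $\mathbb R$ yields
$$\int_{\tau_tA}xf(x)\varphi(x)\,dx\le\ell zq+\int_z^\infty(x-z)\big[f(x)_++(-f(-x))_+\big]\varphi(x)\,dx.\tag{6}$$
To evaluate the right side, use
$$\int_z^\infty(x-z)\varphi(x)\,dx=\varphi(z)-zq,\qquad\int_z^\infty x(x-z)\varphi(x)\,dx=q.$$

- Take $f=-h$. Since $h$ is nondecreasing, at most one term in the bracket is nonzero, so the bracket is at most $\ell$. As $h'\le k$, (5) and (6) give $q'\le\ell\varphi(z)+kq$.
- Take $f=h$. The bracket is either at most $\ell$ or equal to $h(x)-h(-x)\le\min(2\ell,2kx)$. In both cases it is at most $\ell+kx$. As $h'\ge0$, (5) and (6) give $-q'\le\ell\varphi(z)+kq$.

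Finally,
$$q=\int_0^\infty\varphi(z+u)\,du\le\varphi(z)\int_0^\infty e^{-u^2/2}\,du=\sqrt{\pi/2}\,\varphi(z),$$
which proves (4). □

We now compare each of two neighboring datasets with their common part. This is the usual two-step argument for group privacy [8].

**Proof of Theorem 3.1**

*Proof.* Let $\mathbf S$ and $\mathbf S'$ share their first $n-1$ records, and put
$$J(\omega)=\tfrac12\omega^{\mathrm T}\Lambda\omega+\sum_{i<n}\rho_\gamma(a_i^{\mathrm T}\omega-Y_i).$$
By strong convexity, the equation $\nabla J(W(u))=\sigma u$ defines a continuous map $W$ on $\mathbb R^{d+1}$. Let $(a,y)$ be the last record of $\mathbf S$, and let $e=a/\|a\|_2$. For $v\perp e$, define
$$g_v(s)=\frac{\|a\|_2}{\sigma}\,\rho_\gamma'\big(a^{\mathrm T}W(v+se)-y\big),\qquad\tau_v(s)=s+g_v(s).$$

We first check the hypotheses of Lemma 7.1. By (3), $|g_v|\le\sqrt2/\sigma$. For $s'>s$, put $D=W(v+s'e)-W(v+se)$. Cauchy–Schwarz with (3), followed by convexity of the losses, gives
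$$\frac{(a^{\mathrm T}D)^2}{\gamma\kappa}\le D^{\mathrm T}\Lambda D\le\sigma(s'-s)\,e^{\mathrm T}D .$$
Hence $0\le a^{\mathrm T}D\le\gamma\kappa\sigma(s'-s)/\|a\|_2$. Since $\rho'_\gamma$ is nondecreasing and $(1/\gamma)$-Lipschitz, $g_v$ is nondecreasing and $\kappa$-Lipschitz. The lemma therefore applies with
$$m=\sqrt2/\sigma+\sqrt{\pi/2}\,\log(1+\kappa)=\bar\mu/2 .$$

Next write the standard normal vector $Z=-b/\sigma$ as $V+\xi e$, where $V\perp e$ and $\xi\sim\nu$ is independent of $V$. At $\omega=W(v+se)$, the left side of (2) equals $\sigma(v+\tau_v(s)e)$. Consequently,
$$M(\mathbf S)=W\big(V+\tau_V^{-1}(\xi)\,e\big).$$
Given a Borel set $E$, put $A_v=\{s:W(v+se)\in E\}$. Conditioning on $V$ gives
$$p:=\mathbb P(M(\mathbf S)\in E)=\mathbb E\,\nu(\tau_VA_V),\qquad p_0:=\mathbb P(W(Z)\in E)=\mathbb E\,\nu(A_V).$$
By Lemma 7.1 and Jensen's inequality, $p\le H_m(p_0)$ and $p_0\le H_m(p)$.

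The number $p_0$ depends only on the shared records. The same two inequalities thus hold with $p'=\mathbb P(M(\mathbf S')\in E)$ in place of $p$, and
$$p\le H_m(p_0)\le H_m(H_m(p'))=H_{\bar\mu}(p').$$
This is $\bar\mu$-GDP. The last assertion follows from $1/\sqrt2+\sqrt{2\pi}/9<1$. □

### 7.2. Details of the counterexample

A single record can hold the fitted value inside a band of width $2\gamma$ for a range of noise values that does not shrink to zero with $\gamma$. Observing the fit in that band is then strong evidence that the record is present.

**Proof of Theorem 3.2**

*Proof.* We may assume $B\ge2\gamma$ in both parts. Give every record the covariate $(1,0,\dots,0)$, so that all $a_i$ equal $a=(1,1,0,\dots,0)$ and $a^{\mathrm T}\Lambda^{-1}a=\gamma\kappa$. The vector $c=\Lambda^{-1}a/(\gamma\kappa)$ has two nonzero entries, which are positive and sum to one. Hence $1/\sqrt2\le\|c\|_2\le1$.

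Write $r=a^{\mathrm T}\omega$ and multiply (2) by $c^{\mathrm T}$. This gives
$$\frac r{\gamma\kappa}+\sum_{i=1}^n\rho'_\gamma(r-Y_i)=\frac\xi\theta,\qquad\xi\sim\nu,\qquad\theta=\frac1{\sigma\|c\|_2}\in\Big[\frac\mu4,\frac{\sqrt2\mu}4\Big].\tag{7}$$
The left side is continuous and strictly increasing in $r$. So the law of $r$ has no atoms, and the residual condition holds almost surely.

When $|r|\le\gamma$, a label $\pm B$ contributes $\mp1$ to the sum in (7). Choose $Y_1,\dots,Y_{n-1}\in\{-B,B\}$ with total contribution $j\in\{0,1\}$. Take $Y_n=0$ in $\mathbf S$ and $Y_n=B$ in $\mathbf S'$. Let $p$ and $p'$ be the respective probabilities of the event $|r|\le\gamma$, and put $w=\theta/\kappa$. Evaluating (7) at $r=\pm\gamma$ shows that
$$p=\mathbb P\big(|\xi-j\theta|\le\theta+w\big),\qquad p'=\mathbb P\big(|\xi-(j-1)\theta|\le w\big).$$
An interval of fixed length loses normal mass as its center moves away from zero. With $q=\nu([-w,w])$, we therefore have
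$$p'\le q,\qquad p\ge\nu([-w,w+2\theta])\ge q+\frac\mu2\,\varphi\Big(w+\frac\mu2\Big).\tag{8}$$

(i) As $\gamma\to0$, we have $\kappa\to\infty$ and $w\to0$. By (8), $H_m(p')\to0$ while $p$ stays bounded away from zero. Thus (1) fails.

(ii) Here $w\le\sqrt2/120<0.012$, so $q\le2w\varphi(0)<0.01<\Phi(-2.3)$. Since $\mu\le1$, the interval $[\Phi^{-1}(q),\Phi^{-1}(q)+\mu]$ lies to the left of $-1.3$. Using $\varphi(1.3)<0.172<\tfrac12\varphi(0.512)$ and (8), we obtain
$$H_\mu(p')\le H_\mu(q)\le q+\mu\,\varphi(1.3)<q+\frac\mu2\,\varphi(0.512)\le p .$$
Thus (1) fails with $m=\mu$. □

The same covariates show that the term $\mu/\sqrt2$ in Theorem 3.1 cannot be lowered in any bound valid for all $B$. Take all labels in $\{-B,B\}$ with fixed signs, and let $B\to\infty$. By (2), with probability tending to one the output is $-\Lambda^{-1}(b+ja)$, where $j=-\sum_i\operatorname{sgn}Y_i$. Flipping one label changes $j$ by 2. The limiting pair of outputs is thus a Gaussian shift with parameter exactly $2\|a\|_2/\sigma=\mu/\sqrt2$. This adapts the Gaussian lower bound of [5] to the Huber loss.
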